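\documentclass{article}

\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\half}{\tfrac12}

\newtheorem{theor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\blacksquare$\medskip}

\title{Perfect Secrecy over the MIMO Wiretap Channel:\\
Among Known Continuous Eavesdroppers with $k$ Outputs,
a Linear One Is the Worst}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a MIMO wiretap channel whose main channel is linear, with $n$ real
inputs and rank $n$, but whose eavesdropper is nonlinear. Over $N$ channel
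uses she observes $kN$ real numbers, $k<n$, which form an arbitrary continuous
function of the whole transmitted block. The function is known to the
transmitter. We prove that, whatever this function is, one can communicate
with exactly zero leakage at every rate below the water-filling capacity of
the $n-k$ weakest modes of the main channel. When the main channel has
Gaussian noise, a noiseless linear eavesdropper allows no more, so this is the
worst-case secrecy capacity at every SNR. When the function is also
$L$-Lipschitz and is observed in Gaussian noise, we determine the worst-case
strong secrecy capacity to within $k/2$ bits, and exactly if the $k$ strongest
modes have equal gains or power gains at most $L^2$. The main tool is an
analogue of Gromov's waist inequality for Shannon capacity.
\end{abstract}

%
%

\section{Introduction}

A guarantee of information theoretic security is only as good as the model of
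the eavesdropper behind it. For multiple antennas, the basic result is the
secrecy capacity of the linear Gaussian wiretap channel \cite{OH,KW,LS}, and
its main lesson is that antennas buy secrecy: a transmitter with more antennas
than the eavesdropper can signal in directions that she does not see.

This lesson is drawn from linear algebra, whereas many leaks are not linear.
The eavesdropper may pick up intermodulation products of the amplifiers,
measure the current that they draw, or apply analog processing with memory to
a large array before storing a few numbers. There is then no null space, and a
single nonlinear output may depend on every transmitted symbol. We ask whether
the advantage of having more antennas is a consequence of linearity, or of the
number of dimensions alone.

\subsection{Three levels of confidentiality}

Alice sends a message $W$ to Bob over $N$ uses of a channel with input in
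$\R^n$. Bob receives $Y$ and Eve receives $Z$. Logarithms are natural and
$|\cdot|$ is the Euclidean norm.

\begin{definition}
A code consists of a possibly random encoder, which maps each message
$w\in\{1,\dots,M\}$ to a vector $X\in\R^{nN}$ with $|X|^2\le NP$, and of a
decoder. Its rate is $\frac1N\log M$, and $P_e$ is the largest probability of
error of a message.
\end{definition}

\begin{definition}
Let $P_{Z|w}$ be the law of $Z$ when $w$ is sent. A sequence of codes has
\begin{itemize}
\item {\em perfect secrecy} if $P_{Z|w}$ does not depend on $w$;
\item {\em strong secrecy} if $\max_{w,w'}\|P_{Z|w}-P_{Z|w'}\|_1\to0$;
\item {\em weak secrecy} if $\frac1NI(W;Z)\to0$ for uniform $W$.
\end{itemize}
For each criterion, the secrecy capacity is the supremum of the rates at which
it can be met with $P_e\to0$.
\end{definition}

At bounded rates, each criterion implies the next. The first is Shannon's
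\cite{Sh1}. Oggier and Hassibi \cite{OH} state it as their goal and then,
following Wyner \cite{Wyner}, prove their theorem for the third. Our main
theorem holds for the first.

\subsection{Previous work}

Suppose that Bob and Eve observe $H_MX$ and $H_EX$ in white Gaussian noise.
The weak secrecy capacity is then
\begin{equation}\label{eq:OH}
\max_{K_X\succeq{\bf 0},\ \Tr(K_X)\le P}\
\half\log\det(\id+H_MK_XH_M^T)-\half\log\det(\id+H_EK_XH_E^T).
\end{equation}
This is due to Oggier and Hassibi \cite{OH}, Khisti and Wornell \cite{KW}, and
Liu and Shamai \cite{LS}. Parallel channels had been treated in
\cite{Li2,Liang}. Later work weakened the assumption that $H_E$ is known.
Schaefer and Loyka \cite{SL} found the capacity when only a bound on its norm
is known, and He and Yener \cite{HY} found the secure degrees of freedom when
only the number of Eve's antennas is known. In all these works Eve is linear.
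We keep the assumption of \cite{OH} that her channel is known, and remove
linearity.

One nonlinear comparison is available. Aishwarya and Li \cite{AL} showed that
applying a contraction to the input of a white Gaussian channel cannot
increase the mutual information. This uses a bound on Eve's gain, and takes no
account of the number of her outputs.

The number of outputs is a topological matter. Shannon \cite{Sh2} already
pointed out that a continuous map to a lower dimension cannot be one-to-one.
Gromov's waist inequality \cite{Gromov} makes this quantitative: every
continuous $f:\R^D\to\R^\kappa$ has a fiber $f^{-1}(z)$ whose neighborhoods
have at least the standard Gaussian measure of those of a linear subspace of
codimension $\kappa$. Detailed proofs are in \cite{Memarian,Klartag},
anisotropic Gaussian measures are treated in \cite{AK}, and a recent variant
with applications to mean dimension is in \cite{Huo}. These results measure a
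fiber by volumes or packing-type quantities. A volume bound yields a packing,
but the usual packing argument falls short of Shannon capacity by a constant
per dimension, even for a subspace. We know of no earlier sharp bound on the
capacity of a fiber.

The contribution of this paper is such a bound, and the secrecy theorems that
follow from it. From Gromov's proof we take the Borsuk--Ulam argument on a
binary tree. He uses it to cut space into convex pieces, while we use it to
build a martingale all of whose final values lie in one fiber. Martingales
were used for waist inequalities by Klartag \cite{Klartag2}, through Eldan's
stochastic localization \cite{Eldan}, in the case of holomorphic maps. We
decode our martingale in thin layers, as in superposition coding \cite{Cover},
with a metric whose performance depends only on second moments, as in
\cite{Lapidoth}. The idea of obtaining a code from an existence theorem for
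linear constraints also appears in \cite{KLV}, where Tverberg's theorem is
used for quantum error correction.

\subsection{The MIMO wiretap channel with a nonlinear eavesdropper}

The main channel is
\[
Y_t=H_MX_t+V_{M,t},\qquad t=1,\dots,N,
\]
and Eve's channel is described by a map
\[
f_N:\R^{nN}\to\R^{kN}.
\]
We assume the following throughout.
\begin{itemize}
\item $H_M^TH_M$ has eigenvalues $g_1\ge\dots\ge g_n>0$. We call its
eigenvectors the {\em modes}. We take $1\le k<n$ and $P>0$.
\item The $V_{M,t}$ are i.i.d., independent of $X$, with zero mean, identity
covariance and finite fourth moments. They are Gaussian only where we say so.
\item $f_N$ is continuous, and the code may depend on it. It need not be
memoryless, causal or differentiable, and the maps for different $N$ need not
be related.
\end{itemize}
In all the maxima below, $p_1,\dots,p_n\ge0$ and $\sum_ip_i\le P$. Let
\[
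C_k(P)=\max_p\ \sum_{i>k}\half\log(1+g_ip_i)
\]
be the water-filling capacity of the $n-k$ weakest modes.

\begin{theor}\label{th:perfect}
For every $R<C_k(P)$ and $\epsilon>0$ there is $N_0$ with the following
property. For every $N\ge N_0$ and every continuous $f_N$, there is a code with
a deterministic encoder, rate at least $R$ and $P_e\le\epsilon$, all of whose
codewords lie in one fiber of $f_N$. This code has perfect secrecy whenever
Eve's channel depends on $X$ only through $f_N(X)$.

If $V_M$ is Gaussian and $Z=f_N(X)$, then, for each of the three criteria, the
minimum of the secrecy capacity over all sequences of continuous maps equals
$C_k(P)$. It is attained by a memoryless linear map.
\end{theor}

Thus $k$ continuous outputs of infinite precision cost no more than the $k$
best modes, which is what $k$ linear antennas can cost. The block length $N_0$
does not depend on how irregular $f_N$ is.

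If Eve's gain is bounded and she suffers from noise, Alice can do better by
tolerating a vanishing leakage. For $L>0$, and with
$\bar p=(p_1+\dots+p_k)/k$, let
\begin{eqnarray*}
C_{k,L}(P)&=&\max_p\ \sum_{i=1}^n\half\log(1+g_ip_i)
-\sum_{i=1}^k\half\log(1+L^2p_i),\\
R_{k,L}(P)&=&\max_p\ \sum_{i=1}^n\half\log(1+g_ip_i)
-\tfrac k2\log(1+L^2\bar p).
\end{eqnarray*}
The first quantity is (\ref{eq:OH}) for a linear eavesdropper who listens to
the $k$ strongest modes with gain $L$.

\begin{theor}\label{th:noisy}
Let $V_M$ be Gaussian and let $Z=f_N(X)+V_E$, where $V_E$ is standard Gaussian
in $\R^{kN}$ and independent of $X$. Let $C_S$ be the infimum of the strong, or
of the weak, secrecy capacity over all sequences of $L$-Lipschitz maps. Then
\[
R_{k,L}(P)\le C_S\le C_{k,L}(P).
\]
The two bounds are equal at every $P$ if $g_1=g_k$ or if $g_1\le L^2$. In all
cases they differ by at most $\min\{\frac k2\log2,\ \frac14L^4P^2\}$, and if
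$g_k\ge L^2$ their difference tends to $0$ as $P\to\infty$. The lower bound
also holds for non-Gaussian $V_M$.
\end{theor}

If $H_M$ has rank less than $n$ but more than $k$, both theorems apply in its
row space. A complex channel is a real channel of twice the dimension, in which
each $g_i$ occurs twice. One complex antenna at Eve corresponds to $k=2$, and
then $g_1=g_2$. So Theorem \ref{th:noisy} is exact for every complex $H_M$ of
rank at least two facing a single-antenna eavesdropper.

Neither continuity nor the knowledge of $f_N$ can simply be dropped from
Theorem \ref{th:perfect}. A Borel injection of $\R^{nN}$ into $\R$ gives Eve
all of $X$. And if $f_N$ could be chosen after the code, Eve could observe the
probability, given $X$, that Bob decodes a message in the first half of the
list. For Gaussian $V_M$ this is a continuous function of $X$, and it nearly
reveals one bit.

Section \ref{sec:conv} gives the converse, which is short. Section
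\ref{sec:ach} proves the achievability, which is the substance of the paper.

%
%

\section{On the Converse}\label{sec:conv}

We first fix coordinates. Write the input in the basis of modes, and let Bob
apply $(H_M^TH_M)^{-1}H_M^T$, which loses nothing when the noise is Gaussian.
The main channel becomes
\begin{equation}\label{eq:chan}
Y_t=X_t+V_t,\qquad \E V_tV_t^T=\diag(1/g_1,\dots,1/g_n).
\end{equation}
Put $D=nN$ and $\kappa=kN$. We list the $D$ coordinates of a block mode by
mode, starting with the strongest. Let $f^{\rm lin}_N$ be the projection on the
first $\kappa$ coordinates.

\begin{prop}\label{prop:conv}
Let $V_M$ be Gaussian.
\begin{enumerate}
\item If $Z=f_N^{\rm lin}(X)$, the weak secrecy capacity is at most $C_k(P)$.
\item If $Z=Lf_N^{\rm lin}(X)+V_E$, the weak secrecy capacity is at most
$C_{k,L}(P)$, and the perfect secrecy capacity is at most $C_k(P)$.
\end{enumerate}
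\end{prop}
\begin{proof}
This is the standard argument of \cite{OH,Liang}. By Fano's inequality and
weak secrecy,
\[
\log M\le I(W;Y)-I(W;Z)+o(N)\le I(X;Y|Z)+o(N).
\]
The middle expression depends only on the two marginal channels, so we may
couple the noises as we wish. We do so independently in each coordinate, in
such a way that the worse of the two outputs is a degraded version of the
better. Then $I(X;Y|Z)$ is at most the sum of the corresponding scalar terms.
Each of these is maximized, for a given second moment $p$, by a Gaussian input.
A coordinate of mode $i>k$ contributes at most $\half\log(1+g_ip)$. A
coordinate of mode $i\le k$ contributes $0$ in the first case, and at most
$\half\log^+\frac{1+g_ip}{1+L^2p}$ in the second. All these bounds are concave
in $p$, and averaging over time gives the two claims on weak secrecy.

The characteristic function of $V_E$ has no zeros. Hence $Lf_N^{\rm lin}(X)+V_E$
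is independent of $W$ only if $f_N^{\rm lin}(X)$ is. The claim on perfect
secrecy now follows from the first case.
\end{proof}

So $C_k(P)$ remains the worst-case {\em perfect} secrecy capacity even if Eve
has Gaussian noise and bounded gain.

%
%

\section{Proof of the Achievability}\label{sec:ach}

For linear $f_N$ one signals in the kernel, along fixed orthogonal directions.
We imitate this with directions that depend on the symbols already chosen. The
proof has three steps.

In subsection \ref{sec:tree} we build a vector as a sum of many small steps
with random signs. We show that the direction of each step can be chosen, as a
function of the earlier signs, so that the sum always lands in the same fiber.

We have little control over these directions. In subsection \ref{sec:info} we
show that this does not matter: orthogonality within each layer of steps
already guarantees the water-filling rate.

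In subsection \ref{sec:code} we extract codes. For Theorem \ref{th:noisy} we
add a Gaussian signal, and use a fiber of the {\em smoothed} map. Subsection
\ref{sec:match} then compares the result with the converse.

\subsection{A tree inside a fiber}\label{sec:tree}

In this subsection and in Proposition \ref{prop:waist}, $1\le\kappa<D$ are
arbitrary integers. We view $\R^d$ as the span of the first $d$ coordinate
vectors of $\R^D$.

Fix $\delta>0$ and integers $m_1,\dots,m_\Lambda$ between $0$ and $D-\kappa$.
A {\em step} is a pair $(\ell,j)$ with $1\le\ell\le\Lambda$ and
$1\le j\le m_\ell$. We call $\ell$ its {\em layer}. We order the steps by
decreasing $\ell$, and within a layer by increasing $j$, and we number them
$r=1,\dots,T$. For $s\in\{\pm1\}^T$, write $s^{r-1}=(s_1,\dots,s_{r-1})$.

\begin{definition}
A {\em frame tree} assigns to every step $r=(\ell,j)$ and every history
$s^{r-1}$ a unit vector $u_r=u_r(s^{r-1})\in\R^{\kappa+j}$. We require that,
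for each $s$, the vectors belonging to the same layer be pairwise orthogonal.
The {\em leaves} of the tree are the points
\[
b(s)=\sqrt\delta\,\sum_{r=1}^Ts_r\,u_r(s^{r-1}),\qquad s\in\{\pm1\}^T.
\]
\end{definition}

The vector of step $(\ell,j)$ has $\kappa+j-1$ degrees of freedom.
Orthogonality takes $j-1$ of them. The remaining $\kappa$ are exactly what is
needed to give the two branches the same value of a map to $\R^\kappa$.

\begin{prop}\label{prop:tree}
For every continuous $\Phi:\R^D\to\R^\kappa$ there is a frame tree on whose
leaves $\Phi$ is constant.
\end{prop}
\begin{proof}
We may assume $T\ge1$. A {\em node} is a sign string $v$ of length less than
$T$. It is a history for the step $(\ell,j)$ whose number is one more than its
length, and we put $d_v=\kappa+j-1$. Let
\[
\Mc=\prod_vS^{d_v},\qquad \Vc=\bigoplus_v\R^{d_v},
\]
where $S^{d_v}$ is the unit sphere of $\R^{\kappa+j}$. Then $\Mc$ is a compact
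connected manifold of dimension $\dim\Vc$. A point $u=(u_v)\in\Mc$ labels the
edge from $v$ to $(v,c)$, $c=\pm1$, with the vector $cu_v$. Let $b_u(s)$ be
$\sqrt\delta$ times the sum of the labels on the path to $s$. No orthogonality
is imposed yet.

Let $G$ be the automorphism group of the rooted binary tree. An element
$\alpha$ is specified by one sign $\varepsilon_\alpha(v)$ for each node,
through $\alpha(v,c)=(\alpha v,\varepsilon_\alpha(v)c)$. Hence
$|G|=2^{2^T-1}$. Let $G$ act on both $\Mc$ and $\Vc$ by
\[
(\alpha u)_{\alpha v}=\varepsilon_\alpha(v)\,u_v.
\]
On $\Vc$ this is an action by linear isometries. On $\Mc$ it moves each label
together with its edge, so that $b_{\alpha u}(\alpha s)=b_u(s)$. The action on
$\Mc$ is free. Indeed, if $\alpha$ is not the identity, a shortest $v$ with
$\varepsilon_\alpha(v)=-1$ is fixed by $\alpha$, and then
$(\alpha u)_v=-u_v$.

Define $\Psi:\Mc\to\Vc$ as follows. The first $\kappa$ components of
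$\Psi_v(u)$ are
\begin{equation}\label{eq:diff}
\sum_{s\ {\rm below}\ (v,+1)}\Phi(b_u(s))\
-\sum_{s\ {\rm below}\ (v,-1)}\Phi(b_u(s)).
\end{equation}
The other $j-1$ components are the inner products of $u_v$ with the labels of
the last $j-1$ edges on the path to $v$. These are the earlier edges of the
same layer. The map $\Psi$ is continuous. It is equivariant, because replacing
$(u,v)$ by $(\alpha u,\alpha v)$ multiplies both kinds of components by
$\varepsilon_\alpha(v)$.

Let $\Psi^0_v(u)$ consist of the first $d_v$ coordinates of $u_v$. The map
$\Psi^0$ is smooth and equivariant. It vanishes exactly when every $u_v$ is one
of the two poles of its sphere, and these zeros are nondegenerate. There are
$2^{2^T-1}=|G|$ of them, so they form a single orbit. By Lemma \ref{lem:BU}
(see Appendix), $\Psi$ has a zero $u$.

Since the inner products vanish, $u$ is a frame tree. Suppose that $\Phi$ is
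constant on the leaves below each child of a node $v$. The two sums in
(\ref{eq:diff}) are equal and have the same number of terms, so the two
constants agree. By induction from the leaves to the root, $\Phi$ is constant
on all the leaves.
\end{proof}

\subsection{The information carried by the tree}\label{sec:info}

Take any frame tree, and let $S$ be uniform on $\{\pm1\}^T$. Define
\[
B_\ell=\sqrt\delta\sum_{r\ {\rm in\ layer}\ \ell}S_ru_r,\qquad
U_\ell=\sum_{\ell'<\ell}B_{\ell'}.
\]
Let $\Pi_\ell$ be the orthogonal projection on the span of the vectors $u_r$ of
layer $\ell$. Let $\Fc_\ell$ be generated by the signs of the layers
$\ell'\ge\ell$. Then $B_\ell$ and $\Pi_\ell$ are $\Fc_\ell$-measurable, and
\[
\Tr(\Pi_\ell)=m_\ell,\qquad \Pi_\ell B_\ell=B_\ell,\qquad
|B_\ell|^2=m_\ell\delta.
\]
The vector $U_\ell$ is the interference that the later layers cause to layer
$\ell$. It is small in every direction.

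\begin{lemma}\label{lem:subg}
For every $x\in\R^D$,
\[
\E\big[e^{\ip{x}{U_\ell}}\,\big|\,\Fc_\ell\big]\le e^{(\ell-1)\delta|x|^2/2}.
\]
In particular, given $\Fc_\ell$, the vector $U_\ell$ has zero mean and
covariance at most $(\ell-1)\delta\,\id$.
\end{lemma}
\begin{proof}
Since $\cosh y\le e^{y^2/2}$, each factor
$\exp(\sqrt\delta S_r\ip{x}{u_r}-\delta\ip{x}{u_r}^2/2)$ has mean at most $1$
given $S^{r-1}$. So the product of these factors over the layers below $\ell$
has mean at most $1$ given $\Fc_\ell$. By orthogonality, on every path the sum
of $\ip{x}{u_r}^2$ over one layer is at most $|x|^2$. This gives the
inequality, and expanding it at $x=0$ gives the rest.
\end{proof}

We can now prove the waist inequality for mutual information.

\begin{prop}\label{prop:waist}
Let $V\in\R^D$ have zero mean and covariance
$\Sigma=\diag(\sigma_1,\dots,\sigma_D)$, with $0<\sigma_1\le\dots\le\sigma_D$.
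Let $F:\R^D\to\R^\kappa$ be continuous, and let $\nu,\delta>0$. There is a
random vector $A$, independent of $V$, which takes finitely many values, all in
one fiber of $F$, such that
\begin{eqnarray}
\E|A|^2&\le&\sum_{i>\kappa}(\nu-\sigma_i)^+,\label{eq:power}\\
I(A;A+V)&\ge&\sum_{i>\kappa}\half\log^+\frac{\nu}{\sigma_i}-\frac{D\delta}2.
\label{eq:rate}
\end{eqnarray}
\end{prop}
\begin{proof}
Put $h_j=(\nu/\sigma_{\kappa+j}-1)^+$ for $1\le j\le D-\kappa$. This sequence
is nonincreasing. Let
\[
\Lambda=\lfloor h_1/\delta\rfloor,\qquad m_\ell=\#\{j:h_j\ge\ell\delta\},
\]
so that the index $j$ occurs exactly in the layers
$1,\dots,\lfloor h_j/\delta\rfloor$. Apply Proposition \ref{prop:tree} to
$\Phi(b)=F(\Sigma^{1/2}b)$, and set
\[
a(s)=\Sigma^{1/2}b(s),\qquad A=a(S).
\]
All the values of $A$ lie in one fiber of $F$.

{\bf Power.} The steps are martingale differences, and a step with index $j$
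lies in $\R^{\kappa+j}$. Therefore
\[
\E|A|^2=\delta\sum_r\E|\Sigma^{1/2}u_r|^2
\le\sum_j\delta\lfloor h_j/\delta\rfloor\,\sigma_{\kappa+j},
\]
which gives (\ref{eq:power}).

{\bf A decoding metric.} Let $y\in\R^D$ be a received vector and $s$ a
candidate sign string. Let $\tau_\ell=1+\ell\delta$. For a step $r$ in layer
$\ell$, put
\[
y_\ell=\Sigma^{-1/2}y-\sum_{\ell'>\ell}B_{\ell'},\qquad
\lambda_r=\frac{\sqrt\delta}{\tau_\ell}\ip{u_r}{y_\ell},
\]
where $u_r$ and the $B_{\ell'}$ are computed from $s$. The number $\lambda_r$
depends only on $y$ and $s^{r-1}$. Hence, for each $y$,
\[
Q(s|y)=\prod_{r=1}^T\frac{e^{s_r\lambda_r}}{2\cosh\lambda_r}
\]
is a probability distribution on $\{\pm1\}^T$. Let
$\imath_1(s,y)=\log(2^TQ(s|y))$. Using $\log\cosh\lambda\le\lambda^2/2$ and the
orthogonality within each layer, we get
\[
\imath_1(s,y)\ge\sum_\ell\left(\frac{\ip{B_\ell}{y_\ell}}{\tau_\ell}
-\frac{\delta\,|\Pi_\ell y_\ell|^2}{2\tau_\ell^2}\right).
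\]

{\bf Its value on the true signal.} Take $s=S$ and $y=A+V$, and let
$\Xi=\Sigma^{-1/2}V$. Then $y_\ell=B_\ell+\Delta_\ell$, with
$\Delta_\ell=U_\ell+\Xi$. We have
\[
\ip{B_\ell}{y_\ell}=m_\ell\delta+\ip{B_\ell}{\Delta_\ell},\qquad
|\Pi_\ell y_\ell|^2=m_\ell\delta+2\ip{B_\ell}{\Delta_\ell}
+|\Pi_\ell\Delta_\ell|^2.
\]
Substituting,
\begin{eqnarray}
\imath_1(S,A+V)&\ge&\sum_\ell\frac{m_\ell\delta}{2\tau_\ell}
+\sum_\ell\frac{\tau_\ell-\delta}{\tau_\ell^2}\ip{B_\ell}{\Delta_\ell}
\nonumber\\
&&-\sum_\ell\frac{\delta}{2\tau_\ell^2}
\Big(|\Pi_\ell\Delta_\ell|^2-m_\ell(\tau_\ell-\delta)\Big).\label{eq:split}
\end{eqnarray}
By Lemma \ref{lem:subg}, given $\Fc_\ell$, the vector $\Delta_\ell$ has zero
mean and covariance at most $(\tau_\ell-\delta)\id$. So the second sum has mean
zero, and each parenthesis in the third has mean at most zero. The first sum is
deterministic. Comparing it with an integral,
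\begin{equation}\label{eq:riemann}
\sum_\ell\frac{m_\ell\delta}{2\tau_\ell}
=\half\sum_j\sum_{\ell=1}^{\lfloor h_j/\delta\rfloor}
\frac{\delta}{1+\ell\delta}
\ge\half\sum_j\big(\log(1+h_j)-\delta\big).
\end{equation}
This is at least the right side of (\ref{eq:rate}). Finally, since $Q$ is a
conditional distribution, the nonnegativity of relative entropy gives
\[
I(A;A+V)=I(S;A+V)\ge\E\,\imath_1(S,A+V).
\]
\end{proof}

For $\Sigma=\id$, the proposition says that fibers of any continuous map
$\R^D\to\R^\kappa$ come arbitrarily close to the rate
$\frac{D-\kappa}2\log(1+p)$ with total power $(D-\kappa)p$. This is the
capacity of a subspace of codimension $\kappa$ in Gaussian noise.

Because $f_N$ acts on the whole block, we cannot repeat this input
independently and appeal to the law of large numbers. We need the metric to be
large with high probability within one block.

\begin{prop}\label{prop:conc}
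In Proposition \ref{prop:waist}, let $D=nN$ and $\kappa=kN$. Let $V$ consist of
$N$ i.i.d. vectors in $\R^n$ with finite fourth moments. Fix their law, $\nu$
and $\delta$. Then for every $\eta>0$,
\[
\Pr\Big(\imath_1(S,A+V)<\sum_{i>\kappa}\half\log^+\frac\nu{\sigma_i}
-\frac{D\delta}2-\eta N\Big)\to0
\]
as $N\to\infty$, uniformly over all frame trees.
\end{prop}
\begin{proof}
The number of layers does not depend on $N$, and $m_\ell\le nN$. By
(\ref{eq:split}) and (\ref{eq:riemann}), it suffices to treat one layer. We
drop the index $\ell$, put $h=(\ell-1)\delta$, and show that
$\ip{B}{\Delta}\ge-\eta N$ and $|\Pi\Delta|^2\le m(1+h)+4\eta N$ with
probability tending to $1$. Write
\[
|\Pi\Delta|^2=|\Pi U|^2+2\ip{\Pi U}{\Xi}+|\Pi\Xi|^2.
\]
By Lemma \ref{lem:subg},
\[
\E\ip{B}{\Delta}^2\le(1+h)m\delta,\qquad
\E\ip{\Pi U}{\Xi}^2=\E|\Pi U|^2\le mh.
\]
Both are $O(N)$, so Chebyshev's inequality applies to these two terms.

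Next condition on $S$, and split $\Pi$ into $n\times n$ blocks according to
time:
\[
|\Pi\Xi|^2=\sum_t\Xi_t^T\Pi_{tt}\Xi_t+2\sum_{t<t'}\Xi_t^T\Pi_{tt'}\Xi_{t'}.
\]
The mean is $m$ and the terms are uncorrelated. The variance is therefore at
most $N\E|\Xi_1|^4+2\Tr(\Pi^2)=O(N)$, and Chebyshev's inequality applies again.

For $|\Pi U|^2$ we use Gaussian decoupling, as in \cite{HKZ}. Let $\Gamma$ be
an independent standard Gaussian vector, and let $0<\theta<1/h$ (any $\theta>0$
if $h=0$). By Lemma \ref{lem:subg},
\[
\E e^{\theta|\Pi U|^2/2}=\E e^{\sqrt\theta\ip{\Pi\Gamma}{U}}
\le\E e^{\theta h|\Pi\Gamma|^2/2}=(1-\theta h)^{-m/2}.
\]
With $\theta=N^{-1/2}$ the right side is $\exp(\theta mh/2+O(1))$. Markov's
inequality gives
\[
\Pr(|\Pi U|^2>mh+\eta N)\le\exp\big(O(1)-\eta\sqrt N/2\big).
\]
None of these bounds depends on the tree.
\end{proof}

\subsection{From the tree to a code}\label{sec:code}

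We return to the channel (\ref{eq:chan}), and treat both theorems with one
random code. Fix $P'<P$ and small $\delta,\eta>0$. Choose two water levels
$0\le\nu'\le\nu$, with $\nu>0$, such that the powers
\begin{equation}\label{eq:levels}
p_i=(\nu'-1/g_i)^+\quad(i\le k),\qquad p_i=(\nu-1/g_i)^+\quad(i>k)
\end{equation}
have sum at most $P'$. For all $1\le i\le n$, let
\[
q_i=(\nu'-1/g_i)^+,\qquad \hat\sigma_i=1/g_i+q_i=\max\{1/g_i,\nu'\}.
\]
The $q_i$ are nonincreasing, the $\hat\sigma_i$ are nondecreasing, and
$q_i=p_i$ for $i\le k$. For $i>k$,
\begin{equation}\label{eq:add}
p_i=q_i+(\nu-\hat\sigma_i)^+,\qquad
\log(1+g_ip_i)=\log(1+g_iq_i)+\log^+\frac{\nu}{\hat\sigma_i}.
\end{equation}

{\bf The input.} Let $\xi\in\R^D$ be centered Gaussian with independent
coordinates, of variance $q_i$ in mode $i$. Call its covariance $K$. In Theorem
\ref{th:perfect} we will take $\nu'=0$, so that $\xi=0$. Let
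\[
F(a)=\E f_N(a+\xi).
\]
This map is continuous in both theorems: it equals $f_N$ in the first, and is
Lipschitz in the second. Apply Proposition \ref{prop:waist} to $F$, with the
noise $\xi+V$, whose variance in mode $i$ is $\hat\sigma_i$. We obtain $A=a(S)$
and a point $z_0$ with $F(a(s))=z_0$ for all $s$. Set
\[
\Omega=(S,\xi),\qquad X=A+\xi.
\]
By (\ref{eq:power}) and (\ref{eq:add}), $\E|X|^2\le NP'$. So the event
$\{|X|^2\le NP\}$ has probability at least $\beta=1-P'/P>0$. Let $\tilde P$ be
the law of $\Omega$ conditioned on this event. The conditioning multiplies any
probability by at most $1/\beta$.

{\bf Reliability.} Let $\varphi$ and $\hat\varphi$ be the centered product
Gaussian densities on $\R^D$ with variances $1/g_i$ and $\hat\sigma_i$ in mode
$i$. Define
\[
\imath((s,\xi),y)=\imath_1(s,y)
+\log\frac{\varphi(y-a(s)-\xi)}{\hat\varphi(y-a(s))}.
\]
Averaging first over $\xi$ and then over $s$, we find
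\begin{equation}\label{eq:norm}
\E\,e^{\imath(\Omega,y)}=1\qquad\mbox{for every fixed }y.
\end{equation}
On the true pair $(\Omega,Y)$, the second term of $\imath$ is a sum of $N$
i.i.d. variables. Their mean is $\sum_i\half\log(1+g_iq_i)$, whether or not $V$
is Gaussian. Put
\[
J=\sum_{i=1}^n\half\log(1+g_ip_i),\qquad
\log\gamma=N(J-n\delta/2-\eta).
\]
Proposition \ref{prop:conc}, the law of large numbers and (\ref{eq:add}) show
that $\Pr(\imath(\Omega,Y)\le\log\gamma)\to0$, uniformly in $f_N$.

Draw $\Omega_{w,l}$, for $w\le M$ and $l\le M'$, independently from $\tilde P$.
To send $w$, Alice picks $l$ uniformly and transmits the input given by
$\Omega_{w,l}$. Bob looks for a unique pair $(w,l)$ with
$\imath(\Omega_{w,l},Y)>\log\gamma$. By (\ref{eq:norm}) and Markov's
inequality, a given wrong pair passes this test with probability at most
$1/(\beta\gamma)$. The mean error probability is thus at most
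\begin{equation}\label{eq:err}
\frac1\beta\Pr(\imath(\Omega,Y)\le\log\gamma)+\frac{MM'}{\beta\gamma}.
\end{equation}
It tends to $0$ as long as $MM'\le e^{-\eta N}\gamma$.

\medskip
\noindent{\bf Proof of Theorem \ref{th:perfect}.}
Take $\nu'=0$, and choose $\nu$ so that the powers add up to $P'$. Then
$J=C_k(P')$. Take $M'=1$ and $M=\lfloor e^{-\eta N}\gamma\rfloor$. Every
codeword is a point $a(s)$, and so satisfies $f_N(x)=z_0$. Choose a codebook
whose average error probability is at most (\ref{eq:err}), and discard the
worse half of the messages. Then $P_e\to0$ uniformly in $f_N$, and the rate
tends to $C_k(P')-n\delta/2-2\eta$. This exceeds $R$ when $P-P'$, $\delta$ and
$\eta$ are small. The statement on the minimum follows from Proposition
\ref{prop:conv}.
\hfill$\blacksquare$

\medskip
For Theorem \ref{th:noisy} we must also bound what Eve learns. The tree has
fixed the mean of her signal, and the Lipschitz condition controls the
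fluctuation around it.

\begin{lemma}\label{lem:eve}
If $f_N$ is $L$-Lipschitz, then for every $\eta'>0$,
\[
\Pr\big(|f_N(X)-z_0|^2>\kappa L^2\bar p+\eta'N\big)\to0,
\]
uniformly in $f_N$.
\end{lemma}
\begin{proof}
Condition on $A=a$. Write $\xi=K^{1/2}\Gamma$ with $\Gamma$ standard Gaussian,
and let $\phi(x)=f_N(a+K^{1/2}x)$. Then $\E\phi(\Gamma)=F(a)=z_0$. The Jacobian
$\phi'$ exists almost everywhere, has rank at most $\kappa$, and satisfies
$\phi'^T\phi'\preceq L^2K$. Hence $\Tr(\phi'^T\phi')$ is at most $L^2$ times
the sum of the $\kappa$ largest eigenvalues of $K$. That sum is
$N(q_1+\dots+q_k)=\kappa\bar p$.

The Gaussian Poincar\'e inequality \cite{BLM} states that
$\mathrm{Var}\,\psi(\Gamma)\le\E|\nabla\psi(\Gamma)|^2$ for Lipschitz $\psi$.
Applied to each component of $\phi$, it gives
$\E|\phi(\Gamma)-z_0|^2\le\kappa L^2\bar p$. Applied to $|\phi-z_0|$, it shows
that this variable has variance at most $L^2q_1$. Chebyshev's inequality
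completes the proof.
\end{proof}

\begin{prop}\label{prop:noisy}
Let the $f_N$ be $L$-Lipschitz and $Z=f_N(X)+V_E$. Every rate below
$R_{k,L}(P)$ is achievable with strong secrecy.
\end{prop}
\begin{proof}
We first check that a maximizer in $R_{k,L}(P')$ has the form
(\ref{eq:levels}). When the total power of each of the groups $i\le k$ and
$i>k$ is fixed, the term in $\bar p$ is fixed. So each group is water-filled,
at levels $\nu'$ and $\nu$ respectively. We may take $\nu=1/g_{k+1}+p_{k+1}$,
and $\nu'=0$ if the first group has no power. Suppose that $\nu'>\nu$. Moving a
little power from mode $1$ to mode $k+1$ would then increase $J$ and decrease
$\bar p$, which contradicts optimality. Thus $\nu'\le\nu$.

Use these levels, and put $\rho=1+L^2\bar p$. Let $\chi$ be the Gaussian
density on $\R^\kappa$ with mean $z_0$ and covariance $\rho\,\id$. Let
$\pi(z|\Omega)$ be the density of $Z$ given $\Omega$. Then
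\[
\log\frac{\pi(Z|\Omega)}{\chi(Z)}=\frac\kappa2\log\rho-\frac{|V_E|^2}2
+\frac{|f_N(X)-z_0+V_E|^2}{2\rho}.
\]
By Lemma \ref{lem:eve} and the independence of $V_E$ and $X$, the probability
that this exceeds
\[
\log\gamma'=N\big(\tfrac k2\log\rho+\eta\big)
\]
tends to $0$. The same is true when $\Omega$ has law $\tilde P$.

Take $M'=\lceil e^{\eta N}\gamma'\rceil$ and
$M=\lfloor e^{-\eta N}\gamma/M'\rfloor$. By Lemma \ref{lem:cover} (see
Appendix), the mean $L^1$ distance between $P_{Z|w}$ and the output law induced
by $\tilde P$ tends to $0$. So does the error bound (\ref{eq:err}). Choose a
codebook for which the sum of the error probability and this distance, averaged
over $w$, is at most its mean. Discarding the worse half of the messages gives
$P_e\to0$ and strong secrecy. The rate tends to
\[
J-\tfrac k2\log\rho-n\delta/2-4\eta=R_{k,L}(P')-n\delta/2-4\eta.
\]
Now let $\delta,\eta\to0$ and $P'\to P$. Scaling the powers shows that
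$R_{k,L}(P')\to R_{k,L}(P)$.
\end{proof}

\subsection{When the two bounds meet}\label{sec:match}

\noindent{\bf Proof of Theorem \ref{th:noisy}.}
The bounds on $C_S$ are Propositions \ref{prop:noisy} and \ref{prop:conv}. It
remains to compare them. Let $p^*$ be a maximizer in $C_{k,L}(P)$, and note
that the two objective functions agree whenever $p_1=\dots=p_k$.
\begin{enumerate}
\item If $g_1\le L^2$, the first $k$ modes contribute at most $0$, so we may
take $p_1^*=\dots=p_k^*=0$. If $g_1=g_k>L^2$, the function
$\log(1+g_1p)-\log(1+L^2p)$ is concave, so we may replace $p_1^*,\dots,p_k^*$
by their mean. In both cases $R_{k,L}(P)=C_{k,L}(P)$.

\item For $i\le k$, replace $p_i^*$ by $p_i=\min\{p_i^*,L^{-2}\}$. Then
\[
\frac{1+g_ip_i^*}{1+L^2p_i^*}\le1+g_ip_i,
\]
because the left side is at most $1+g_ip_i^*$ and at most $\max\{1,g_i/L^2\}$.
Since $L^2\bar p\le1$, the gap is at most $\frac k2\log2$.

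\item Evaluate both objective functions at $p^*$, and use
$x-x^2/2\le\log(1+x)\le x$. The gap is at most
$\frac14\sum_{i\le k}(L^2p_i^*)^2\le\frac14L^4P^2$.

\item If $g_k\ge L^2$, then
$C_{k,L}(P)\le C_k(P)+\sum_{i\le k}\half\log(g_i/L^2)$. Taking
$p_1=\dots=p_k=\sqrt P$ shows that, as $P\to\infty$,
\[
R_{k,L}(P)\ge C_k(P-k\sqrt P)+\sum_{i\le k}\half\log(g_i/L^2)-o(1).
\]
Scaling the powers gives $C_k(P)-C_k(P-k\sqrt P)\to0$, so the gap tends to $0$.
\hfill$\blacksquare$
\end{enumerate}

%
%

\section{Conclusion}

Against a known eavesdropper with $k<n$ continuous outputs per channel use, the
zero-forcing rate on the $n-k$ weakest modes can always be reached with no
leakage at all, and in Gaussian noise no better guarantee is possible. The
advantage of having more antennas therefore comes from dimension, and does not
require the eavesdropper to be linear.

Three questions remain. For a noisy Lipschitz eavesdropper with $g_1>g_k$ and
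$g_1>L^2$, we have only bounded the worst-case capacity, and we do not claim
that a linear map attains it. We have not treated an eavesdropper who has a
noisy linear array in addition to her $k$ continuous outputs. Finally,
Proposition \ref{prop:tree} is an existence statement, and gives no efficient
way to find the code.

%
%

\section*{Appendix}

The first lemma is the form of the Borsuk--Ulam theorem given in
\cite[Theorem 2.1]{Klartag}.

\begin{lemma}\label{lem:BU}
Let a finite group $G$ act smoothly and freely on a compact connected manifold
$\Mc$ without boundary, and by linear isometries on a Euclidean space $\Vc$ of
the same dimension. Suppose that some smooth equivariant map $\Mc\to\Vc$ has $0$
as a regular value, and that its zero set is a single orbit. Then every
continuous equivariant map $\Mc\to\Vc$ has a zero.
\end{lemma}

The second is the soft covering lemma \cite{Hayashi,Cuff}, with an arbitrary
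reference density.

\begin{lemma}\label{lem:cover}
Let $\Omega,\Omega_1,\dots,\Omega_{M'}$ be i.i.d., and let $Z$ have conditional
density $\pi(z|\Omega)$. Let $\bar\pi(z)=\E\,\pi(z|\Omega)$. For every
probability density $\chi$ and every $\gamma'>0$,
\[
\E\int\Big|\frac1{M'}\sum_l\pi(z|\Omega_l)-\bar\pi(z)\Big|\,dz
\le2\Pr\big(\pi(Z|\Omega)>\gamma'\chi(Z)\big)+\sqrt{\frac{\gamma'}{M'}}.
\]
\end{lemma}
\begin{proof}
Write $\pi=\pi_1+\pi_2$, where $\pi_1$ is the restriction of $\pi$ to the set
$\{\pi\le\gamma'\chi\}$. By the triangle inequality, $\pi_2$ contributes at
most the first term. At each $z$, the empirical mean of $\pi_1(z|\Omega_l)$ has
variance at most $\gamma'\chi(z)\bar\pi(z)/M'$. So $\pi_1$ contributes at most
$\sqrt{\gamma'/M'}\int\sqrt{\chi\bar\pi}\le\sqrt{\gamma'/M'}$.
\end{proof}

%
%

\end{document}
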